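# Neural Moment Injectivity and the Finite Witness Theorem via the Implicit Function Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amir, Gortler, Avni, Ravina and Dym proved that summing a random shallow neural network over a multiset, or integrating it against a finitely supported measure, gives an injective map, provided that the activation is analytic and non-polynomial and the width exceeds twice the dimension of the input space. Their proof rests on a finite witness theorem. Like the earlier identification theorems of Sontag, that theorem is derived from the dimension theory of analytic and subanalytic sets.

We give a one-page proof of the injectivity theorem that uses only calculus. The idea is to replace each collision equation by one of its derivatives, chosen so that the resulting system has full rank. The proof covers all four cases of the theorem, and in the two cases concerning measures it saves one neuron. In an appendix we also prove the full $\sigma$-subanalytic finite witness theorem directly from the definitions.

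## 1 Introduction

A standard way to feed an unordered collection of vectors to a neural network is to apply one map $f$ to every vector and add up the results. This operation underlies Deep Sets [17] and message-passing graph networks [16]. The expressive power of both depends on whether the sum determines the collection.

Amir et al. [2] showed that it does when $f$ is a generic shallow network of modest width with an analytic non-polynomial activation. Their argument has two parts. First, the family of *all* neurons separates any two inputs. Second, a finite number of random neurons, the *witnesses*, separate as well as the whole family.

The second part has a longer history. For analytic families on analytic manifolds it is a theorem of Sontag ([13, Theorem 1], [14, Theorem 2]). Semialgebraic versions appear in phase retrieval [3] and invariant learning [5]. The finite witness theorem of [2] covers the larger class of $\sigma$-subanalytic functions. Recently, Alberti et al. [1] extended Sontag's theorem to further model classes and sampling schemes, and Sontag [15] studied the case where some witnesses are prescribed.

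The proofs of generic separation in these works share one plan. They form the set of all pairs consisting of a collision and a tuple of witnesses that misses it, and bound the dimension of this set through the dimensions of its fibers. The set is usually singular. The plan therefore needs a decomposition into manifolds and a fiber-dimension inequality; see [2, Appendix A], or the recent summary in [15, Proposition 2.5]. In this paper we show that moment injectivity requires neither.

### 1.1 Problem Statement

Fix $n,d\ge1$ and $\Omega\subseteq\mathbb R^d$. We write $\mathcal M_{\le n}(\Omega)$ for the set of signed measures $\sum_{j=1}^n w_j\delta_{x_j}$ with $w_j\in\mathbb R$ and $x_j\in\Omega$. Multisets of size at most $n$ form the subset $\mathcal S_{\le n}(\Omega)$ of measures $\sum_{j=1}^k\delta_{x_j}$ with $0\le k\le n$. Following [2], we call $f:\Omega\to\mathbb R^m$ *moment injective* on one of these spaces if $\mu\mapsto\int f\,d\mu$ is injective there. The maps of interest are

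$$
f(x)=\big(\sigma(a_1\cdot x+b_1),\dots,\sigma(a_m\cdot x+b_m)\big),\qquad (a_i,b_i)\in\mathbb R^d\times\mathbb R. \tag{1}
$$

**Main Question:** Can moment injectivity of (1) be proved by elementary calculus, for every analytic non-polynomial $\sigma$, almost all parameters, and the widths obtained in [2]?

## 2 Main Results

The answer is yes. Section 3 contains a complete proof of the main theorem of [2], which is Theorem 3.3 there, with the widths shown in Table 1.

| Domain | $\mathcal M_{\le n}(\mathbb R^d)$ | $\mathcal S_{\le n}(\mathbb R^d)$ | $\mathcal M_{\le n}(\Sigma)$ | $\mathcal S_{\le n}(\Sigma)$ |
|---|---|---|---|---|
| Amir et al. [2] | $2n(d+1)+1$ | $2nd+1$ | $2n+1$ | $1$ |
| Theorem 3.2 | $2n(d+1)$ | $2nd+1$ | $2n$ | $1$ |

*Table 1: Widths that suffice for moment injectivity. The alphabet $\Sigma\subseteq\mathbb R^d$ is countable. The saving for measures comes from the usual device of normalizing a homogeneous equation.*

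**The simplification.** At any zero of a nonzero analytic function, some partial derivative, possibly of order zero, vanishes and has nonzero gradient. This observation is the key step in Mityagin's proof that analytic zero sets are null [12]. We apply it to each witness separately, differentiating only in the variables of that witness. Different witnesses have disjoint variables, so the $m$ resulting equations automatically have independent gradients. The implicit function theorem then counts the dimensions, as in the classical proof of the easy Whitney embedding theorem.

The dimension count is that of [13], and the observation on derivatives is known. Our contribution is to combine them so that the singular set never has to be analyzed. We are not aware of an earlier proof along these lines.

We also dispense with the universal approximation theorem and the Riesz representation theorem, which [2] uses in the first part of the argument. For finitely supported measures it is enough to differentiate in the weights at zero, a device familiar from Leshno et al. [11].

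**The general finite witness theorem.** Theorem A.2 of [2] allows functions that are not even continuous. It is not needed for moment injectivity, but it is the main technical result of that paper. Appendix A proves it in full using one additional lemma, without quoting any theorem of subanalytic or o-minimal geometry.

### 2.1 Notation and standard facts

The symbol $\partial^\alpha$ denotes the partial derivative with multi-index $\alpha$ and order $|\alpha|$. The space $\mathbb R^0$ is a single point, and *null* means of Lebesgue measure zero. Section 3 uses three textbook facts [9, 10].

**(F1) Identity theorem.** If an analytic function on a connected open set vanishes at one point together with all its partial derivatives, then it vanishes identically.

**(F2) Implicit function theorem.** Let $g_1,\dots,g_m$ be smooth functions on an open subset of $\mathbb R^N$. The set of common zeros at which their gradients are linearly independent is a smooth submanifold of dimension $N-m$, or is empty. It is an analytic submanifold if the $g_i$ are analytic.

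**(F3) Images of small manifolds.** If $k<N$, the image in $\mathbb R^N$ of a $k$-dimensional submanifold of a Euclidean space under a smooth map is null.

## 3 Moment injectivity by calculus

We first check that a nonzero measure with finite support is detected by some neuron.

**Proposition 3.1.** *Let $\sigma:\mathbb R\to\mathbb R$ be smooth and not a polynomial, and let $\nu\ne0$ be a finitely supported signed measure on $\mathbb R^d$. Then $(a,b)\mapsto\int\sigma(a\cdot x+b)\,d\nu(x)$ is not identically zero.*

*Proof.* Suppose that it is. Applying $\partial_a^\alpha$ at $a=0$ gives

$$
\sigma^{(|\alpha|)}(b)\int x^\alpha\,d\nu(x)=0\qquad\text{for all }\alpha\text{ and }b.
$$

No derivative of $\sigma$ vanishes identically, so every polynomial has integral zero against $\nu$. Write $\nu=\sum_j c_j\delta_{x_j}$ with distinct points $x_j$ and $c_1\neq0$. The polynomial $P(x)=\prod_{j>1}\|x-x_j\|^2$ has integral $c_1P(x_1)\ne0$, a contradiction. $\square$

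We can now state the main theorem.

**Theorem 3.2** (Moment injectivity; cf. [2, Theorem 3.3])**.** *Let $\sigma:\mathbb R\to\mathbb R$ be analytic and not a polynomial, and let $\Sigma\subseteq\mathbb R^d$ be countable. For all $(a_i,b_i)_{i=1}^m$ outside a null set, the network (1) is moment injective*

1. *on $\mathcal M_{\le n}(\mathbb R^d)$, if $m\ge 2n(d+1)$;*
2. *on $\mathcal S_{\le n}(\mathbb R^d)$, if $m\ge 2nd+1$;*
3. *on $\mathcal M_{\le n}(\Sigma)$, if $m\ge 2n$;*
4. *on $\mathcal S_{\le n}(\Sigma)$, if $m\ge1$.*

To pass from all neurons to $m$ of them, we use the following notion. Given a function $F:\mathbb M\times\mathbb W\to\mathbb R$, call a tuple $(\theta_1,\dots,\theta_m)\in\mathbb W^m$ **bad** for $F$ if some $z\in\mathbb M$ satisfies

$$
F(z;\theta_1)=\dots=F(z;\theta_m)=0\qquad\text{and}\qquad F(z;\cdot)\not\equiv0. \tag{2}
$$

**Theorem 3.3** (Finite witnesses, smooth version)**.** *Let $\mathbb M\subseteq\mathbb R^p$ be open, and let $\mathbb W\subseteq\mathbb R^q$ be open and connected. Let $F:\mathbb M\times\mathbb W\to\mathbb R$ be smooth, with $F(z;\cdot)$ analytic for every $z$. If $m>p$, the bad tuples form a null subset of $\mathbb W^m$.*

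The proof is in Section 3.1. We first deduce the main theorem.

*Proof of Theorem 3.2.* Consider the difference $\mu-\mu'$ of two distinct elements of the domain. Up to a nonzero scalar factor, it belongs to one of countably many families $(\nu_z)_{z\in\mathbb R^p}$, given in the four cases as follows.

1. The single family $\delta_{x_1}+\sum_{j=2}^{2n}c_j\delta_{x_j}$, obtained by dividing by a nonzero weight. Here $z$ lists the $x_j$ and the $c_j$, so $p=2n(d+1)-1$.
2. The families $\sum_{j=1}^k\delta_{x_j}-\sum_{j=1}^l\delta_{y_j}$, one for each $0\le k,l\le n$. Here $z$ lists the points, so $p\le 2nd$.
3. The families obtained from case 1 by fixing the points in $\Sigma$. Only the $c_j$ vary, so $p=2n-1$.
4. The families obtained from case 2 by fixing the points in $\Sigma$. Nothing varies, so $p=0$.

In every case $p<m$. For each family, the function

$$
F(z;a,b)=\int\sigma(a\cdot x+b)\,d\nu_z(x)
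$$

is analytic on $\mathbb R^p\times\mathbb R^{d+1}$, so its bad tuples form a null set by Theorem 3.3. Choose $(a_i,b_i)_{i=1}^m$ outside the union of these countably many null sets.

Suppose that $\mu\ne\mu'$ and $\int f\,d\mu=\int f\,d\mu'$. The corresponding $\nu_z$ is nonzero, and $F(z;a_i,b_i)=0$ for all $i$. By Proposition 3.1, $F(z;\cdot)\not\equiv0$. The chosen tuple is therefore bad, a contradiction. $\square$

### 3.1 Proof of the smooth witness theorem

**Lemma 3.4** (see [12])**.** *Let $h\not\equiv0$ be analytic on a connected open set, and let $h(\theta)=0$. Then there is a multi-index $\alpha$ with $\partial^\alpha h(\theta)=0$ and $\nabla\partial^\alpha h(\theta)\ne0$.*

*Proof.* By (F1), some $\partial^\beta h(\theta)$ is nonzero. Take such a $\beta$ of least order. Since $h(\theta)=0$, this order is positive, so $\partial^\beta=\partial_j\partial^\alpha$ for some $j$ and $\alpha$. By minimality, $\partial^\alpha h(\theta)=0$. $\square$

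*Proof of Theorem 3.3.* For each list of multi-indices $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_m)$, let $S_{\boldsymbol\alpha}$ be the set of $(z,\theta_1,\dots,\theta_m)\in\mathbb M\times\mathbb W^m$ such that

$$
\partial_\theta^{\alpha_i}F(z;\theta_i)=0\quad\text{and}\quad\nabla_\theta\,\partial_\theta^{\alpha_i}F(z;\theta_i)\ne0,\qquad i=1,\dots,m. \tag{3}
$$

At every point of $S_{\boldsymbol\alpha}$, the $m$ equations in (3) have linearly independent gradients. Indeed, the $\theta_i$-block is nonzero in the $i$-th gradient and zero in all the others. By (F2), $S_{\boldsymbol\alpha}$ is empty or a manifold of dimension

$$
p+mq-m<mq .
$$

By (F3), its projection to $\mathbb W^m\subseteq\mathbb R^{mq}$ is null.

Now let $(\theta_1,\dots,\theta_m)$ be bad, and take $z$ as in (2). Lemma 3.4, applied to $h=F(z;\cdot)$ at each $\theta_i$, gives multi-indices $\alpha_i$ for which (3) holds. Thus every bad tuple lies in the projection of some $S_{\boldsymbol\alpha}$. There are countably many lists $\boldsymbol\alpha$, so the bad tuples form a null set. $\square$

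This completes the proof of Theorem 3.2.

### 3.2 More on the proof

**Why singularities cause no trouble.** The manifolds $S_{\boldsymbol\alpha}$ only have to cover the solutions of (2). They may overlap, and they may contain points that are not solutions. For example, the zero set of $F(z;\theta)=\theta^2-z^2$ is singular at the origin. The proof covers that point by the line $\partial_\theta F=0$, which leaves the zero set immediately but has the right dimension.

**Separation form.** Theorem 3.4 of [2] concerns an analytic $F$ whose first argument ranges over a countable union of affine sets of dimension at most $D$. It asserts that almost every choice of $2D+1$ witnesses separates all pairs $x,y$ with $F(x;\cdot)\not\equiv F(y;\cdot)$. This follows by applying Theorem 3.3 to $F(x;\theta)-F(y;\theta)$ on each product of two of the affine sets, where $p\le2D$.

**Sharpness for countable alphabets.** When $|\Sigma|\ge2n$, the width $2n$ in case 3 is optimal among all maps $f$, by the standard argument from sparse recovery [7, Theorem 2.13]. If $m<2n$ and $x_1,\dots,x_{2n}\in\Sigma$ are distinct, there is a nontrivial relation $\sum_jc_jf(x_j)=0$. The distinct measures $\sum_{j\le n}c_j\delta_{x_j}$ and $-\sum_{j>n}c_j\delta_{x_j}$ then have the same moments.

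## 4 Conclusion

Injectivity of neural moments follows from two differentiations. Differentiating at zero weights shows that some neuron detects any given difference of inputs. Differentiating at the witnesses turns the collision equations into a system of full rank, whose solutions the implicit function theorem counts. The universality and graph-separation results of [2] use only the statement of the injectivity theorem, so they too are independent of subanalytic geometry.

## References

[1] G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.

[2] T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023. arXiv:2306.06529.

[3] R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20 (2006), 345–356.

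[4] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67 (1988), 5–42.

[5] N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

[6] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. 2nd ed., Wiley, 2003.

[7] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[8] R. M. Hardt. Stratification of real analytic mappings and images. *Invent. Math.* 28 (1975), 193–208.

[9] S. G. Krantz and H. R. Parks. *A Primer of Real Analytic Functions*. 2nd ed., Birkhäuser, 2002.

[10] J. M. Lee. *Introduction to Smooth Manifolds*. 2nd ed., Springer, 2013.

[11] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6 (1993), 861–867.

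[12] B. S. Mityagin. The zero set of a real analytic function. *Math. Notes* 107 (2020), 529–530. arXiv:1512.07276.

[13] E. D. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Adv. Comput. Math.* 5 (1996), 245–268.

[14] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12 (2002), 553–583.

[15] E. D. Sontag. When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined? arXiv:2612.47474, December 2026.

[16] K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[17] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NeurIPS*, 2017.

## Appendix A: The general finite witness theorem

This appendix proves Theorem A.2 of [2]. Nothing in the main text depends on it. Throughout, $\dim$ denotes Hausdorff dimension, with $\dim\emptyset=-1$, and bad tuples are defined by (2). The $\sigma$-subanalytic class is recalled in Section A.1.

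**Theorem A.1** (Finite witnesses, full version [2])**.** *Let $\mathbb M\subseteq\mathbb R^p$ and $\mathbb W\subseteq\mathbb R^q$ be nonempty $\sigma$-subanalytic sets, and put $D=\dim\mathbb M$ and $D_\theta=\dim\mathbb W$. Let $F:\mathbb M\times\mathbb W\to\mathbb R$ be $\sigma$-subanalytic, and assume that*

$$
\dim\{\theta\in\mathbb W: F(z;\theta)=0\}\le D_\theta-1\qquad\text{whenever }F(z;\cdot)\not\equiv0. \tag{4}
$$

*Then for $m=D+1$, the set of bad tuples has dimension strictly less than $\dim\mathbb W^m$. Assumption (4) always holds when $\mathbb W$ is open and connected and every $F(z;\cdot)$ is analytic.*

In Section 3.1, each equation in (3) locally determines one coordinate of $\theta_i$ from $z$ and the other coordinates. Here $F$ need not be differentiable, so we obtain a similar description from a parametrization of its zero set.

### A.1 Definitions and background

We use the following standard properties of Hausdorff dimension, valid for arbitrary subsets of Euclidean spaces [6].

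- It is monotone, and the dimension of a countable union is the supremum of the dimensions.
- Lipschitz maps do not increase it.
- A nonempty smooth $k$-dimensional submanifold has dimension $k$.
- $\dim(E\times\mathbb R^k)\le\dim E+k$.

A set $E\subseteq\mathbb R^N$ is *semianalytic* if every point of $\mathbb R^N$ has a neighborhood in which $E$ is a finite union of sets

$$
\{f_1=\dots=f_r=0,\ g_1>0,\dots,g_l>0\}
$$

with analytic $f_j,g_j$. It is *globally semianalytic* if $V(E)$ is semianalytic, where $V(y)=y/\sqrt{1+\|y\|^2}$. The map $V$ is an analytic diffeomorphism onto the open unit ball. A set is *$\sigma$-subanalytic* if it is a countable union of coordinate projections of globally semianalytic sets. A function is $\sigma$-subanalytic if its graph is.

We need only one consequence of these definitions. Call a set **basic** if it has the form $\varphi(h^{-1}(0))$, where the map $\varphi$ and the real function $h$ are analytic on an open subset $U$ of some $\mathbb R^N$.

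**Lemma A.2.** *Every $\sigma$-subanalytic set is a countable union of basic sets. So is the zero set of every real-valued $\sigma$-subanalytic function.*

*Proof.* Consider $\pi(E)$, where $E$ is globally semianalytic and $\pi$ is a coordinate projection. Countably many of the neighborhoods in the definition cover the ambient space. Hence $V(E)$ is a countable union of sets of the displayed form, each defined in an open set. For each of them, let $U$ be the part of that open set where all $g_j>0$ and $\|u\|<1$. Take $h=\sum_jf_j^2$ and $\varphi=\pi\circ V^{-1}$. This proves the first claim.

For the second, write the graph of the function as a countable union of basic sets. In each one, add the square of the last component of $\varphi$ to $h$, and delete that component from $\varphi$. $\square$

### A.2 Patches

For $P\subseteq\mathbb R^p\times\mathbb R^q$, write $P_z=\{\theta:(z,\theta)\in P\}$.

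**Definition A.3.** The set $P$ is a **$k$-patch** if there is a coordinate projection $\tau:\mathbb R^q\to\mathbb R^k$ such that

(i) on $P$, the vector $\theta$ is a Lipschitz function of $(z,\tau\theta)$;

(ii) whenever $P_z$ is nonempty, $\tau(P_z)$ has nonempty interior in $\mathbb R^k$.

The next lemma is a weak relative of the classical stratification theorems for analytic maps [8, 4]. It has a short proof because the pieces are allowed to overlap and need not be locally finite.

**Lemma A.4.** *Every basic subset of $\mathbb R^p\times\mathbb R^q$ is a countable union of patches.*

*Proof.* Let the set be $\varphi(h^{-1}(0))$, where $\varphi(u)=(z(u),\theta(u))$ and $u\in U\subseteq\mathbb R^N$. We use induction on $N$. For $N=0$ the set has at most one point and is a $0$-patch. Let $N>0$. Since $U$ has countably many components, we may assume that it is connected.

*Step 1: if $g\not\equiv0$ is analytic on $U$, then $\varphi(g^{-1}(0))$ is a countable union of patches.*

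By Lemma 3.4 and (F2), $g^{-1}(0)$ is covered by the analytic hypersurfaces $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$. It is therefore covered by the images of countably many analytic maps $\psi$ from open subsets of $\mathbb R^{N-1}$ into $U$. Thus

$$
\varphi(g^{-1}(0))=\bigcup_\psi(\varphi\circ\psi)\big((g\circ\psi)^{-1}(0)\big),
$$

and the induction hypothesis applies to each term.

Step 1 settles the case $h\not\equiv0$. When $h\equiv0$, we must treat $\varphi(U)$.

*Step 2: choice of coordinates.*

Go through the scalar functions

$$
z^1,\dots,z^p,\quad\theta^1,\dots,\theta^q,\quad u^1,\dots,u^N
$$

on $U$ in this order, where superscripts denote coordinates. Keep a function if its differential and those of the functions already kept are linearly independent at some point of $U$. Let $s$, $t$ and $v$ be the lists kept from the three groups.

The differentials of all the kept functions are independent at some point. At *every* such point, the differential of a discarded function is a linear combination of those kept before it, since otherwise it would have been kept. In particular the kept differentials span $du^1,\dots,du^N$, so exactly $N$ functions are kept. The Jacobian determinant $g$ of $(s,t,v)$ is then analytic and not identically zero. By Step 1, it remains to treat $\varphi(\{g\ne0\})$.

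*Step 3: the remaining pieces are patches.*

By the inverse function theorem, $(s,t,v)$ are local coordinates on $\{g\ne0\}$. This set is thus a countable union of closed coordinate boxes $Q=I\times J\times K$ with nonempty interior. On such a box, Step 2 shows that each $dz^j$ is a combination of the $ds$, and each $d\theta^j$ is a combination of the $ds$ and $dt$. In these coordinates, therefore,

$$
\varphi(s,t,v)=\big(\zeta(s),\vartheta(s,t)\big),
$$

and $\vartheta$ is Lipschitz because it is smooth on a compact box.

Now $s$ is a sublist of the coordinates of $z$, and $t=\tau\theta$ for a coordinate projection $\tau$. The identity $\theta=\vartheta(s,t)$ gives (i) for $P=\varphi(Q)$. Varying $t$ with $s$ fixed does not change $z$, so $\tau(P_z)\supseteq J$ whenever $P_z\neq\emptyset$. This gives (ii). $\square$

### A.3 Proof of the general theorem

*Proof of Theorem A.1.* We first apply Lemmas A.2 and A.4 with no $z$-variables. In that case a nonempty $k$-patch has dimension exactly $k$, by (i) and (ii). It follows that $D$ and $D_\theta$ are integers, and that $\mathbb W$ contains a nonempty $D_\theta$-patch. By (ii), some coordinate projection of $\mathbb W^m$ has interior in $\mathbb R^{mD_\theta}$. Hence $\dim\mathbb W^m\ge mD_\theta$.

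By the same two lemmas, the zero set of $F$ is a countable union of patches. Let $(\theta_1,\dots,\theta_m)$ be bad, and take $z$ as in (2). Each $(z,\theta_i)$ lies in one of these patches, say a $k_i$-patch $P_i$ with projection $\tau_i$. By (ii) and (4),

$$
k_i\le\dim(P_i)_z\le\dim\{\theta\in\mathbb W:F(z;\theta)=0\}\le D_\theta-1 .
$$

Fix a list $P_1,\dots,P_m$ that arises in this way. By (i), the bad tuples associated with it are values of a single Lipschitz function of

$$
(z,\tau_1\theta_1,\dots,\tau_m\theta_m),
$$

defined on a subset of $\mathbb M\times\mathbb R^{k_1+\dots+k_m}$. They therefore form a set of dimension at most

$$
D+m(D_\theta-1)=mD_\theta-1 .
$$

There are countably many lists of patches, so the same bound holds for the set of all bad tuples. This bound is less than $\dim\mathbb W^m$.

Finally, suppose that $\mathbb W$ is open and connected, so that $D_\theta=q$, and that $F(z;\cdot)$ is analytic and not identically zero. By Lemma 3.4 and (F2), its zeros lie on countably many hypersurfaces of $\mathbb W$. They therefore form a set of dimension at most $q-1$, which is (4). $\square$
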